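# A Short Proof of the Finite-Sample Guarantees for Riemannian Sample-Average Approximation under Markov Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Hu and Qiao bound the error of an approximate empirical minimizer on a compact Riemannian manifold when the data form one stationary Markov trajectory. This paper gives a short proof of their finite-sample theorem, with the same hypotheses and constants, that quotes no concentration or empirical-process theorem. Dependence is handled by one use each of Jensen's inequality and Cauchy–Schwarz. The geometry reduces to one scalar inequality along a geodesic ray. Their risk expansions, limit laws, minimax rate, one-step equivalence and confidence regions also receive short proofs. The confidence regions turn out to require neither Harris recurrence nor batches longer than $\sqrt N$.

## 1 Introduction

Suppose the mean orientation of a moored buoy is fitted to one long record of its motion. The parameter is a rotation, neighboring readings are correlated, and the fitting algorithm stops before it converges. A useful guarantee must say how much error comes from the record and how much from the algorithm.

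Chang, Hu and Qiao (2026), abbreviated CHQ, give such a guarantee for sample-average approximation (SAA). Their main finite-sample result, Theorem 3.1, underlies their risk expansions and numerical tolerances. The version consulted here states its supporting results without proofs, so my comparisons concern the route it lays out. That route combines the sharp Markov Hoeffding inequality of Fan, Jiang and Sun (2021), chaining, score and Hessian concentration, and geodesic strong convexity. For independent data, related bounds are due to Escande (2023) and Zekhnini, Escande and Iutzeler (2026).

The deepest ingredient is the Hoeffding inequality. Its original proof uses essential spectra and a comparison with a two-state chain. The shortest proof I know, by Kachaiev (2026), factors the kernel through the León–Perron operator, verifies a rank-one resolvent condition, and reduces to the classical Hoeffding lemma. Rao (2019) obtains a much smaller exponent for finite chains by expanding moments.

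The sharp inequality is not needed. Lemma A.1 proves, in a few lines, a version that loses a factor of four in the exponent. It is a discrete-time, nonreversible form of the argument by which Guillin, Léonard, Wu and Yao (2009, Section 3) pass from a Poincaré inequality to a Hoeffding bound; see also Wang and Wu (2020). The loss is recovered when the sphere is discretized. The usual estimate for a $1/4$-net costs a factor of two (Vershynin, 2018, Section 4.4). Because the Rayleigh quotient is stationary at an eigenvector, the cost is at most $8/7$, and CHQ's constants survive.

Strong convexity is not needed either. Both error bounds follow from a lower bound on the slope of the empirical loss along rays from the population minimizer. Restriction to rays is familiar from Hjort and Pollard (1993). The chaining argument of Dudley (1967) is retained and written as a union bound.

For inference, CHQ use a strong Brownian approximation, in the tradition of Flegal and Jones (2010). I replace it by a variance calculation for batches, in the manner of Carlstein (1986).

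Section 2 fixes the setting, Section 3 states the results, and Section 4 discusses their scope. **Appendices A.1 and A.2 contain the entire proof of the main theorem.** The remaining appendices prove the other results of CHQ's Section 3.

## 2 Methodology

### 2.1 Statistical setting

The setting is that of CHQ. Observations $\xi_1,\dots,\xi_N$ in a standard Borel space have marginal law $\pi$. Write
$$\pi\psi=\int\psi\,d\pi,\qquad f(x)=\pi\ell(x,\cdot),\qquad L_N(x)=\frac1N\sum_{i=1}^N\ell(x,\xi_i),$$
and let $\hat x_N$ be a measurable global minimizer of $L_N$.

**Assumption 2.1.** $\mathcal M$ is a smooth compact connected Riemannian manifold of dimension $m\ge1$, with distance $d$. The loss $\ell(x,z)$ is measurable in $z$, $G$-Lipschitz in $x$, and bounded in absolute value by $B$.

**Assumption 2.2.** $(\xi_i)$ is a stationary Markov chain whose transition operator $\mathsf P$ has norm $\lambda<1$ on the mean-zero subspace of $L^2(\pi)$. Put $\tau=(1+\lambda)/(1-\lambda)$.

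Let $U_s$ be the open geodesic ball of radius $s$ about a minimizer $x^*$ of $f$. Let $\mathcal P_{x\to y}$ denote parallel transport along the minimizing geodesic.

**Assumption 2.3.** The minimizer $x^*$ is unique and interior. The radius $r>0$ is below the convexity radius at $x^*$. The map $\operatorname{Exp}_{x^*}$ is a diffeomorphism from a neighborhood of the closed tangent $r$-ball onto an interior normal neighborhood of $\overline U_r$, on which every $\ell(\cdot,z)$ is $C^2$. For all $z$ and all $x,y\in\overline U_r$,
$$\|\operatorname{grad}\ell(x^*,z)\|\le K_1,\qquad \|\operatorname{Hess}\ell(x,z)\|\le K_2,$$
$$\|\mathcal P_{y\to x}\operatorname{Hess}\ell(y,z)\mathcal P_{x\to y}-\operatorname{Hess}\ell(x,z)\|\le K_3\,d(x,y).$$
The least eigenvalue $\lambda_*$ of $\mathsf H=\operatorname{Hess}f(x^*)$ is positive, and $K_3r/2\le\lambda_*/4$.

Set $V=T_{x^*}\mathcal M$ and
$$\gamma_0=\inf_{x\notin U_{r/2}}\{f(x)-f(x^*)\},\qquad \zeta(z)=\operatorname{grad}\ell(x^*,z),\qquad g_N=\frac1N\sum_{i=1}^N\zeta(\xi_i).$$
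The derivative bounds allow differentiation under the integral, so $\pi\zeta=0$ and $\pi\operatorname{Hess}\ell(x^*,\cdot)=\mathsf H$. Without a subscript, $\operatorname{Exp}$ and $\operatorname{Log}$ are based at $x^*$, and $\operatorname{Log}=0$ outside $U_r$.

### 2.2 Computed estimators

The accuracy of a computed point $\tilde x_N$ is measured by one of
$$L_N(\tilde x_N)\le\inf_{\mathcal M}L_N+\varepsilon_N^{\rm obj},\tag{2.1}$$
$$\|\operatorname{grad}L_N(\tilde x_N)\|\le\varepsilon_N^{\rm grad}.\tag{2.2}$$
At a pilot $\bar x_N$ with invertible empirical Hessian, a linear solver returns $v_N^{\rm os}$ with
$$\|\operatorname{Hess}L_N(\bar x_N)v_N^{\rm os}+\operatorname{grad}L_N(\bar x_N)\|\le\eta_N.\tag{2.3}$$
The one-step estimate is $\operatorname{Exp}_{\bar x_N}(v_N^{\rm os})$ when this is defined, and a fixed point otherwise. All outputs are measurable.

### 2.3 Covariance estimation and confidence regions

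Let $\mathsf S_N=\operatorname{Cov}(\sqrt N g_N)$, $\mathsf S=\lim_N\mathsf S_N$ and $\mathsf V_*=\mathsf H^{-1}\mathsf S\mathsf H^{-1}$. Appendix A.3 shows that the limit exists.

Given an estimate $x_N^\dagger$, form $a_N=\lfloor N/b_N\rfloor$ consecutive batches of length $b_N$ from the scores $\operatorname{grad}\ell(x_N^\dagger,\xi_i)$. Let $\hat{\mathsf S}$ be $b_N$ times the sample covariance of the batch means, with divisor $a_N-1$. Put $\hat{\mathsf H}=\operatorname{Hess}L_N(x_N^\dagger)$ and $\hat{\mathsf V}=\hat{\mathsf H}^{-1}\hat{\mathsf S}\hat{\mathsf H}^{-1}$. The confidence region is
$$\mathcal C_N=\{\operatorname{Exp}_{x_N^\dagger}v:\ N\langle v,\hat{\mathsf V}^{-1}v\rangle\le q_{m,1-\alpha}\},$$
where $v$ ranges over the domain of the exponential map and $q_{m,1-\alpha}$ is the $(1-\alpha)$ quantile of $\chi^2_m$. If an ingredient is undefined, take $\hat{\mathsf V}=I$ and $\mathcal C_N=\varnothing$.

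## 3 Theoretical Results

Assumptions 2.1–2.3 are in force except in Section 3.2. In asymptotic statements the model is fixed.

### 3.1 Estimation error, risk, and limiting distribution

Let $D$ be the diameter of $\mathcal M$ and $\mathcal N(t)$ its covering number at radius $t$. Put $\mathcal J=\int_0^D\sqrt{\log\{2\mathcal N(t)\}}\,dt$. For $\delta\in(0,1)$ and $\delta_0=\delta/3$, define
$$\mathfrak D_N=6\sqrt{\frac\tau N}\Big[G\mathcal J+(GD+B)\sqrt{\log(4/\delta_0)}\Big],$$
$$(s_N,h_N)=5(K_1,K_2)\sqrt{\frac\tau N\{m+\log(2/\delta_0)\}}.$$

**Theorem 3.1 (Main theorem).** *Suppose $h_N\le\lambda_*/4$. On an event of probability at least $1-\delta$, which does not depend on the tolerances, both statements below hold.*

*(a) Every $\tilde x_N$ satisfying (2.1) with $2\mathfrak D_N+\varepsilon_N^{\rm obj}<\gamma_0$ lies in $U_{r/2}$, and*
$$d(\tilde x_N,x^*)\le\frac{2s_N}{\lambda_*}+2\sqrt{\frac{\varepsilon_N^{\rm obj}}{\lambda_*}}.$$
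*If $2\mathfrak D_N<\gamma_0$, this applies to $\hat x_N$ with zero tolerance.*

*(b) Every $\tilde x_N\in U_r$ satisfying (2.2) has $d(\tilde x_N,x^*)\le2(s_N+\varepsilon_N^{\rm grad})/\lambda_*$.*

This is CHQ's Theorem 3.1, with their unspecified universal constant equal to $6$. Part (b) is slightly stronger, since they require $\tilde x_N\in U_{r/2}$ and $2\mathfrak D_N<\gamma_0$. The proof also allows $B$ to be deleted from $\mathfrak D_N$.

**Theorem 3.2.** *With $Z\sim N(0,\mathsf S)$, possibly degenerate,*
$$\sqrt N\operatorname{Log}\hat x_N=-\mathsf H^{-1}\sqrt N g_N+o_{\mathbb P}(1)\xrightarrow{d}N(0,\mathsf V_*),\tag{3.1}$$
*and $N\{f(\hat x_N)-f(x^*)\}\xrightarrow{d}\frac12\langle Z,\mathsf H^{-1}Z\rangle$. Moreover,*
$$\mathbb E\,d(\hat x_N,x^*)^2=\frac{\operatorname{tr}(\mathsf H^{-1}\mathsf S_N\mathsf H^{-1})}N+o(N^{-1}),$$
$$\mathbb E\{f(\hat x_N)-f(x^*)\}=\frac{\operatorname{tr}(\mathsf H^{-1}\mathsf S_N)}{2N}+o(N^{-1}).$$

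### 3.2 Minimax rates on compact manifolds

On any compact $m$-dimensional Riemannian manifold, take an interior normal chart of radius $2r$ at a point $x_0$, small enough that
$$c_-\|u-v\|\le d(\operatorname{Exp}_{x_0}u,\operatorname{Exp}_{x_0}v)\le c_+\|u-v\|\qquad(\|u\|,\|v\|<r)$$
for positive constants $c_\pm$. For $\theta\in[-1/4,1/4]^m$, let $\pi_\theta$ be the product law on $\{\pm1\}^m$ with mean $\theta$. The suprema below range over $\theta$ and over stationary chains with marginal $\pi_\theta$ and contraction at most $\lambda$.

**Theorem 3.3.** *There is a bounded smooth loss, independent of $N$, whose population and empirical minimizers $x_\theta^*$ and $\hat x_N$ are unique and lie in the chart. For every $N\ge1$, with $R_N=r^2\min\{1,m\tau/N\}$,*
$$\frac{c_-^2}{576}R_N\le\inf_{\tilde x_N}\sup\mathbb E\,d(\tilde x_N,x_\theta^*)^2\le\sup\mathbb E\,d(\hat x_N,x_\theta^*)^2\le4c_+^2R_N.$$

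### 3.3 Numerical accuracy and one-step equivalence

Either column below is sufficient. The tolerances may be random. For the gradient column, the point must lie in $U_r$ with probability tending to one.

| | $\varepsilon_N^{\rm obj}$ | $\varepsilon_N^{\rm grad}$ |
|---|---|---|
| Direct estimate | $o_{\mathbb P}(N^{-1})$ | $o_{\mathbb P}(N^{-1/2})$ |
| Pilot, with $\eta_N=o_{\mathbb P}(N^{-1/2})$ | $o_{\mathbb P}(N^{-1/2})$ | $o_{\mathbb P}(N^{-1/4})$ |

**Corollary 3.4.** *Under these conditions the Newton update is feasible and lies in $U_r$ with probability tending to one. The direct or one-step estimate $x_N^\dagger$ satisfies*
$$\sqrt N(\operatorname{Log}x_N^\dagger-\operatorname{Log}\hat x_N)\xrightarrow{p}0,$$
*and it has the linear representation and both limit laws of Theorem 3.2.*

### 3.4 Validity of confidence regions

**Theorem 3.5.** *Suppose $\mathsf S\succ0$, $b_N\to\infty$ and $b_N/N\to0$. Let $x_N^\dagger$ have the representation (3.1), with $\mathbb P\{x_N^\dagger\in U_r\}\to1$. After transport to $V$, the operators $\hat{\mathsf H},\hat{\mathsf S},\hat{\mathsf V}$ converge in probability to $\mathsf H,\mathsf S,\mathsf V_*$. For every $\alpha\in(0,1)$, $\mathbb P\{x^*\in\mathcal C_N\}\to1-\alpha$.*

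CHQ additionally assume a geometrically ergodic Harris chain and $b_N=\lfloor N^\nu\rfloor$ with $1/2<\nu<1$.

## 4 Discussion

The main theorem uses the chain only through the inequality $\operatorname{Var}_\pi(\mathsf Pu)\le\lambda^2\operatorname{Var}_\pi(u)$. It uses the local geometry only along rays from $x^*$. The later results also expand at $x^*$, so no comparison along a geodesic between two random points is needed.

Lemma A.1 is not a new inequality and does not recover the sharp Hoeffding constant. What matters here is that so elementary a bound suffices. I have not rederived the explicit remainder estimates in CHQ's supplement, because none of the results of their Section 3 requires them.

## Appendix A. Proofs for estimation and inference

### A.1 Uniform concentration

Write $\Delta(\psi)=N^{-1}\sum_i\psi(\xi_i)-\pi\psi$ and $\rho=\sqrt{8\tau/N}$.

**Lemma A.1.** *If $|\psi|\le c$ and $0<p<1$, then $|\Delta(\psi)|\le c\rho\sqrt{\log(2/p)}$ with probability at least $1-p$.*

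*Proof.* Norms in this proof are those of $L^2(\pi)$. Put $\bar\psi=\psi-\pi\psi$ and $Qw=\mathsf P(e^{\bar\psi}w)$. The Markov property gives
$$\mathbb Ee^{N\Delta(\psi)}=\pi(Q^N1)\le\|Q\|^N.$$
Scale $w\ne0$ so that $u=e^{\bar\psi}w$ has norm one, and let $\sigma=\sqrt{1-(\pi u)^2}$. By Cauchy–Schwarz,
$$\pi(u^2\bar\psi)=\pi\{(u^2-1)\psi\}\le c\,\|u-1\|\,\|u+1\|=2c\sigma.$$
Jensen's inequality for the probability measure $u^2\pi$ and Assumption 2.2 give, respectively,
$$\|w\|^2=\pi(u^2e^{-2\bar\psi})\ge e^{-4c\sigma},\qquad \|Qw\|^2=\|\mathsf Pu\|^2\le1-(1-\lambda^2)\sigma^2\le e^{-\sigma^2/\tau}.$$
Since $4c\sigma-\sigma^2/\tau\le4\tau c^2$, it follows that $\|Q\|\le e^{2\tau c^2}$.

Applied to $t\psi$, this gives $\mathbb Ee^{tN\Delta(\psi)}\le e^{2N\tau c^2t^2}$. For $c>0$, Markov's inequality with $t=\pm y/(4\tau c^2)$ yields $\mathbb P\{|\Delta(\psi)|>y\}\le2e^{-y^2/(c\rho)^2}$. The case $c=0$ is trivial. ∎

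**Lemma A.2.** *Put $X=L_N-f$ and $A=\operatorname{Hess}L_N(x^*)-\mathsf H$. With probability at least $1-\delta$,*
$$\sup_x|X(x)-X(x^*)|\le2\mathfrak D_N,\qquad\|g_N\|\le s_N,\qquad\|A\|\le h_N.$$

*Proof. The objective.* Let $t_k=2^{-k}D$ and $M_0=\{x^*\}$. For $k\ge1$, let $M_k$ be a smallest $t_k$-net of $\mathcal M$. Link each $y\in M_k$ to a point $y'\in M_{k-1}$ within distance $t_{k-1}$. Apply Lemma A.1 to $\ell(y,\cdot)-\ell(y',\cdot)$ with $p=2^{-k}\delta_0/|M_k|$. The failure probabilities sum to $\delta_0$. If no link fails, summing along links gives, for every net point $y$,
$$\begin{aligned}|X(y)-X(x^*)|&\le\rho G\sum_{k\ge1}t_{k-1}\Big\{\sqrt{\log(2|M_k|)}+\sqrt{\log(2^k/\delta_0)}\Big\}\\&\le\rho G\big\{4\mathcal J+2D\sqrt{\log(4/\delta_0)}\big\}\le2\mathfrak D_N.\end{aligned}$$
The first sum is compared with $\mathcal J$ using $t_{k-1}=4(t_k-t_{k+1})$. The second uses concavity of the square root and $\sum_k k2^{-k}=2$. The net points are dense and $X$ is continuous, so the bound holds on $\mathcal M$.

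*The derivatives.* Let $W$ be a maximal $1/4$-separated subset of the unit sphere of $V$. It is a $1/4$-net, and comparing volumes of balls of radii $1/8$ and $9/8$ gives $|W|\le9^m$. For each $w\in W$, apply Lemma A.1 to $\langle\zeta,w\rangle$ and $\langle\operatorname{Hess}\ell(x^*,\cdot)w,w\rangle$ with $p=9^{-m}\delta_0$. Except with probability $2\delta_0$, every $w\in W$ satisfies
$$|\langle g_N,w\rangle|\le K_1R,\qquad|\langle Aw,w\rangle|\le K_2R,\qquad R=\rho\sqrt{m\log9+\log(2/\delta_0)}.$$
Choose a unit vector $v$ with $Av=\mu v$ and $|\mu|=\|A\|$, and choose $w=v+e\in W$ with $\|e\|\le1/4$. Both $v$ and $w$ have norm one, so $2\langle v,e\rangle=-\|e\|^2$. Hence
$$|\langle Aw,w\rangle|=\big|\mu(1-\|e\|^2)+\langle Ae,e\rangle\big|\ge\tfrac78\|A\|.$$
Taking $v$ in the direction of $g_N$ instead gives $\langle g_N,w\rangle=(1-\|e\|^2/2)\|g_N\|\ge\frac78\|g_N\|$. The claim follows because $(8/7)^2\cdot8\log9<25$. ∎

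### A.2 Local bounds: proof of Theorem 3.1

Work on the event of Lemma A.2. For a unit vector $v\in V$, let $\varphi(t)=L_N(\operatorname{Exp}(tv))$ on $[0,r)$. The velocity of a geodesic is parallel, so
$$\varphi'(0)\ge-s_N,\qquad\varphi''(t)\ge\lambda_*-h_N-K_3t.$$
Integrate, and note that $h_N$ and $K_3t/2$ are each at most $\lambda_*/4$. With $t_*=2s_N/\lambda_*$, this gives
$$\varphi'(t)\ge\frac{\lambda_*}2(t-t_*).\tag{A.1}$$

For (b), write $\tilde x_N=\operatorname{Exp}(tv)$ with $t=d(\tilde x_N,x^*)$. Then $\varphi'(t)\le\varepsilon_N^{\rm grad}$, and (A.1) gives the bound.

For (a), every $x\notin U_{r/2}$ has $L_N(x)-L_N(x^*)\ge\gamma_0-2\mathfrak D_N>\varepsilon_N^{\rm obj}$. Thus $\tilde x_N=\operatorname{Exp}(tv)$ with $t<r/2$. Either $t\le t_*$, or (2.1) and (A.1) give
$$\varepsilon_N^{\rm obj}\ge\varphi(t)-\varphi(t_*)\ge\frac{\lambda_*}4(t-t_*)^2.$$
In both cases $t\le t_*+2\sqrt{\varepsilon_N^{\rm obj}/\lambda_*}$. ∎

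### A.3 Limit laws and expected risk: proof of Theorem 3.2

*Correlations.* Let $Y$ and $Y'$ be square-integrable, possibly complex, functions of $(\xi_i)_{i\le k}$ and $(\xi_i)_{i\ge k+j}$, where $j\ge1$. Conditioning them on $\xi_k$ and $\xi_{k+j}$, respectively, gives
$$|\operatorname{Cov}(Y,Y')|\le\lambda^j\sqrt{\operatorname{Var}Y\,\operatorname{Var}Y'}.\tag{A.2}$$
The score autocovariances are therefore summable, so $\mathsf S_N$ converges. Also, a sum of $\psi(\xi_i)$ over any $n$ distinct indices has variance at most $n\tau\operatorname{Var}_\pi\psi$.

Fix a unit vector $v$. Put $W_n=\sqrt n\langle v,g_n\rangle$ and $\sigma_v^2=\langle v,\mathsf Sv\rangle$. Then
$$\mathbb EW_n=0,\qquad\mathbb EW_n^2\to\sigma_v^2,\qquad\sup_n\mathbb EW_n^4<\infty,\tag{A.3}$$
where the last bound comes from Lemma A.1.

*The score limit.* This is Bernstein's classical blocking argument. Take $a=\lfloor N/(b+q)\rfloor$ blocks of length $b=\lfloor N^{1/2}\rfloor$, separated by gaps of length $q=\lfloor N^{1/4}\rfloor$. The $o(N)$ omitted indices contribute variance $o(1)$ to $W_N$. By (A.2), applied block by block, the characteristic function of the remainder is within $a\lambda^q=o(1)$ of
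$$\big(\mathbb Ee^{it\sqrt{b/N}\,W_b}\big)^a=\Big(1-\frac{t^2\sigma_v^2b}{2N}+o(b/N)\Big)^a\longrightarrow e^{-t^2\sigma_v^2/2}.$$
The expansion uses (A.3). Since $v$ is arbitrary, $\sqrt Ng_N\xrightarrow{d}Z$.

*Linearization.* For $x=\operatorname{Exp}u\in U_r$, let $g_N(x)$ and $H_N(x)$ be the gradient and Hessian of $L_N$ at $x$, transported to $V$. Along the ray,
$$\|H_N(x)-\mathsf H\|\le\|A\|+K_3\|u\|,\qquad g_N(x)=g_N+\int_0^1H_N(\operatorname{Exp}(su))\,u\,ds.$$
Lemma A.2 gives $\|A\|=O_{\mathbb P}(N^{-1/2})$. Hence every random $x$ with $d(x,x^*)=o_{\mathbb P}(N^{-1/4})$ satisfies
$$H_N(x)=\mathsf H+o_{\mathbb P}(N^{-1/4}),\qquad g_N(x)=g_N+\mathsf H\operatorname{Log}x+o_{\mathbb P}(N^{-1/2}).\tag{A.4}$$
By Theorem 3.1, $d(\hat x_N,x^*)=O_{\mathbb P}(N^{-1/2})$, and so $g_N(\hat x_N)=0$ with probability tending to one. Now (A.4) gives (3.1). The excess-loss limit follows from
$$f(\operatorname{Exp}u)-f(x^*)=\tfrac12\langle u,\mathsf Hu\rangle+O(\|u\|^3).\tag{A.5}$$

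*Expectations.* Take $\delta=e^{-y}$ with $y\ge1$. Then $s_N^2$, $h_N^2$ and $\mathfrak D_N^2$ are each at most a constant times $y/N$. Theorem 3.1 therefore gives constants $c,C>0$ such that
$$\mathbb P\{Nd(\hat x_N,x^*)^2>Cy\}\le e^{-y}\qquad(1\le y\le cN).$$
Enlarge $C$ so that $Cc\ge D^2$. The event is then empty for $y>cN$, so $Nd(\hat x_N,x^*)^2$ is uniformly integrable. The scaled excess loss is too, because
$$0\le f(x)-f(x^*)\le\max\{K_2/2,\,G/r\}\,d(x,x^*)^2\qquad(x\in\mathcal M).$$
Their expectations thus converge to $\operatorname{tr}\mathsf V_*$ and $\frac12\operatorname{tr}(\mathsf H^{-1}\mathsf S)$. Since $\mathsf S_N\to\mathsf S$, both expansions follow. ∎

### A.4 One-step expansion: proof of Corollary 3.4

The event in Theorem 3.1 does not depend on the tolerances, so its bounds apply to random ones. They place a direct estimate within $O_{\mathbb P}(N^{-1/2})$ of $x^*$ and a pilot within $o_{\mathbb P}(N^{-1/4})$. Thus (A.4) applies to both. By (3.1) and (A.5), it suffices to show
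$$\operatorname{Log}x_N^\dagger=-\mathsf H^{-1}g_N+o_{\mathbb P}(N^{-1/2}).\tag{A.6}$$

*Direct estimates.* Under the gradient criterion, (A.6) is immediate from (A.4). Under the objective criterion, (A.4) shows that the gradient tends to zero in probability. With probability tending to one, the geodesic step $-\operatorname{grad}L_N(\tilde x_N)/K_2$ therefore stays in $U_r$. By Taylor's theorem it lowers $L_N$ by at least $\|\operatorname{grad}L_N(\tilde x_N)\|^2/(2K_2)$. This decrease is at most $\varepsilon_N^{\rm obj}$, so the gradient criterion holds.

*The Newton step.* Let $u=\operatorname{Log}\bar x_N$. By (A.4), $H_N(\bar x_N)$ is invertible with probability tending to one. Let $v$ be $v_N^{\rm os}$ transported to $V$. Substituting (A.4) into (2.3) gives first $v=o_{\mathbb P}(N^{-1/4})$, and then
$$\mathsf H(u+v)+g_N=o_{\mathbb P}(N^{-1/2}).$$
For $(u,v)$ near $(0,0)$, the point $\operatorname{Exp}_{\operatorname{Exp}u}(\mathcal P_{x^*\to\operatorname{Exp}u}v)$ is defined and lies in $U_r$. Its logarithm $\Phi(u,v)$ is smooth, with $\Phi(u,0)=u$ and $\Phi(0,v)=v$. Hence $\Phi(u,v)=u+v+O(\|u\|^2+\|v\|^2)$, which proves (A.6). ∎

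### A.5 Batch means and coverage: proof of Theorem 3.5

Since $d(x_N^\dagger,x^*)=O_{\mathbb P}(N^{-1/2})$, the Hessian limit follows from (A.4).

Fix a unit vector $v$, and let $X_j$ be $b_N^{-1/2}$ times the sum of $\langle v,\zeta(\xi_i)\rangle$ over batch $j$. Each $X_j$ has the law of $W_{b_N}$. By (A.2) and (A.3),
$$|\operatorname{Cov}(X_j^p,X_k^p)|\le C\lambda^{|j-k|}\qquad(p=1,2),$$
with $C$ independent of $N$. The averages of $X_j$ and $X_j^2$ therefore have variance $O(1/a_N)$. It follows that the sample variance of the $X_j$ tends to $\sigma_v^2$ in probability.

Integrating the Hessian along a ray gives
$$\|\mathcal P_{x\to x^*}\operatorname{grad}\ell(x,z)-\zeta(z)\|\le K_2\,d(x,x^*)\qquad(x\in U_r).$$
Using the transported scores at $x_N^\dagger$ thus changes every $X_j$ by at most $K_2\sqrt{b_N}\,d(x_N^\dagger,x^*)=o_{\mathbb P}(1)$. The sample standard deviation is a seminorm, so it changes by at most $\sqrt2$ times this amount. Hence $\langle v,\hat{\mathsf S}v\rangle\to\sigma_v^2$ in probability after transport. Polarization gives $\hat{\mathsf S}\to\mathsf S$, and continuity gives $\hat{\mathsf V}\to\mathsf V_*$.

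With probability tending to one, $x_N^\dagger\in U_r$ and the tangent ellipsoid has radius below $r$. The only geodesic of length below $r$ from $x_N^\dagger$ to $x^*$ is the reversed ray, because $\operatorname{Exp}$ is injective on the tangent $r$-ball. So, with $u=\operatorname{Log}x_N^\dagger$ and $\hat{\mathsf V}$ transported, coverage is equivalent to $N\langle u,\hat{\mathsf V}^{-1}u\rangle\le q_{m,1-\alpha}$. This statistic converges in law to $\chi_m^2$ by (3.1) and Slutsky's theorem. ∎

## Appendix B. Minimax construction: proof of Theorem 3.3

The testing family is CHQ's, and the lower bound follows Assouad (1983). Their barrier potential is replaced by a height function on a hemisphere.

*The loss.* Identify $T_{x_0}\mathcal M$ with $\mathbb R^m$. Let $\chi:\mathbb R^m\to[0,1]$ be smooth, compactly supported in the open unit ball, and equal to one when $\|u\|^2\le m/(m+1)$. Define
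$$\ell(\operatorname{Exp}_{x_0}(ru),z)=-\chi(u)\big\{\langle z,u\rangle+\sqrt{1-\|u\|^2}\big\}\qquad(\|u\|<1),$$
and set $\ell=0$ elsewhere. This loss is smooth, bounded and affine in $z$.

For $z\in[-1,1]^m$, Cauchy–Schwarz bounds the braces by the positive number $\sqrt{1+\|z\|^2}$. Equality holds only at $u=F(z):=z/\sqrt{1+\|z\|^2}$, where $\chi=1$. So $\ell(\cdot,z)$ has the unique minimizer $x_z^*=\operatorname{Exp}_{x_0}(rF(z))$. In particular, $\hat x_N=x^*_{\bar\xi}$, where $\bar\xi$ is the sample mean.

The Jacobian of $F$ is symmetric, with eigenvalues in $[(1+\|z\|^2)^{-3/2},1]$. Integrating along a segment gives
$$\tfrac13c_-r\|z-z'\|\le d(x_z^*,x_{z'}^*)\le c_+r\min\{2,\|z-z'\|\},\tag{B.1}$$
where the lower bound is for $\|z\|,\|z'\|\le1$.

*Upper bound.* By (A.2), $\mathbb E\|\bar\xi-\theta\|^2\le m\tau/N$. Now apply (B.1).

*Lower bound.* Put $n=\max\{m,N/\tau\}$ and $\beta=1/(4\sqrt n)$. Take $\theta=\beta\omega$ with $\omega$ uniform on $\{\pm1\}^m$, so that $\|\theta\|\le1/4$. Use the kernel $\lambda\delta_z+(1-\lambda)\pi_\theta$, which has contraction $\lambda$.

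The path is a function of its refresh times, whose law does not involve $\theta$, and of independent draws from $\pi_\theta$. The expected number of draws is $1+(N-1)(1-\lambda)\le3n$. If two sign vectors differ in one coordinate, the Kullback–Leibler divergence between their path laws is therefore at most
$$3n\beta\log\frac{1+\beta}{1-\beta}\le8n\beta^2=\frac12.$$
By Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}\le1/2$. Any guess of a coordinate of $\omega$ is then wrong with probability at least $1/4$.

Given an estimator $\tilde x_N$, let $x^*_{\beta\hat\omega}$ be a nearest point of the testing family. The triangle inequality and (B.1) give
$$\mathbb E\,d(\tilde x_N,x^*_{\beta\omega})^2\ge\frac{c_-^2r^2\beta^2}{36}\,\mathbb E\|\hat\omega-\omega\|^2\ge\frac{c_-^2r^2m}{576\,n}=\frac{c_-^2}{576}R_N.\qquad∎$$
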